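# In Dimension at Least Two, f-Divergence Is the Only Invariant Integration Measure up to a Sharp Order of Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Measures between distributions that survive every invertible transformation of the feature space serve as speaker-independent features. Qiao and Minematsu showed that an invariant integral built from the values of two densities is an f-divergence. What happens when the integrand may also use derivatives? We study smooth positive densities on $\mathbb R^n$, $n\ge2$, and integrands of class $C^m$ that depend on the position and on derivatives up to order $r$. Terms that depend only on the tails are ignored, and the generator of an f-divergence need not be convex. We prove that every invariant measure is an f-divergence plus a sum over the critical points of the likelihood ratio, whenever these points are nondegenerate. We then find the exact range in which invariance forces an f-divergence: $r\le n$ if $m=0$, and $r\le n+m+2$ if $m\ge1$. At the next order we construct invariant integration measures that are not f-divergences.

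**Index Terms:** f-divergence, invariant measure, invertible transformation, critical point, Euler integral

## 1. Introduction

A change of speaker or channel is often modeled as an invertible transformation of the acoustic feature space. A comparison of two distributions that is unaffected by such transformations can be used without estimating them. Minematsu [1] built a representation of speech on this idea, using the Bhattacharyya distance. Qiao and Minematsu [2, 3] then showed that the invariant measures of the form $\int G(p(x),q(x))\,dx$ are exactly the f-divergences [4, 5], with no convexity imposed on the generator.

Other characterizations use coarse-graining of the sample space [6, 7], and invariance within transformation models is studied in [8]. Bauer, Bruveris and Michor [9] proved a related result for metrics: on a closed manifold of dimension at least two, invariance singles out the multiples of the Fisher–Rao metric among smooth metrics on probability densities. These results do not classify integrands that contain derivatives of the densities, such as those of score matching and local scoring rules [10, 11].

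Similar questions arise in hydrodynamics. The uniqueness of helicity [12] is proved for invariants whose first variation has a continuous kernel. Arguments of that kind suggest that sufficiently smooth integrands give nothing new, but their hypothesis excludes contributions from single points. Izosimov and Khesin [13] describe a complete set of invariants of simple Morse functions on a closed surface with an area form. Those invariants involve the global structure of the level sets.

This leads to a question: how many derivatives can an integrand use before a new invariant appears? For smooth positive densities on $\mathbb R^n$, $n\ge2$, we obtain a structure theorem for every finite order and the exact answer in Table 1. For example, with 13-dimensional features and continuous integrands, the first new invariant needs derivatives of order 14. It is a version of the Euler integral of Baryshnikov and Ghrist [14]. That functional is known; our contribution is the classification and the sharp orders.

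**Table 1:** Invariant integration measures of order $r$ on $\mathbb R^n$, $n\ge2$, up to tail terms.

| Integrand | Only f-divergences | f-divergences plus Euler sums | Other critical sums occur |
|---|---|---|---|
| $C^0$ | $r\le n$ | $r=n+1,\ n+2$ | $r\ge n+3$ |
| $C^m$, $1\le m<\infty$ | $r\le n+m+2$ | – | $r\ge n+m+3$ |
| $C^\infty$ | every $r$ | – | – |

## 2. Invariance of integration measures with derivatives

Let $n\ge2$. A *pair* consists of two smooth positive functions $p,q$ on $\mathbb R^n$. It is a *probability pair* if both have integral 1. We write a pair as $F=(\ell,q)$, where $\ell=\log(p/q)$. A diffeomorphism $h$ acts by
$$h^*F=\big(\ell\circ h,\ (q\circ h)\,|\det Dh|\big).$$

Let $j^r$ denote the collection of derivatives of order at most $r$. An *integration measure of order $r$ and class $C^m$* is an expression
$$M(p,q)=\int G[F](x)\,dx,\qquad G[F](x)=G\big(x,j^r\ell(x),j^rq(x)\big), \tag{1}$$
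where $G$ is a $C^m$ function of $x$ and of all jets with $q>0$. Using the jets of $p$ and $q$ gives the same class. An *f-divergence* is
$$D_g(p,q)=\int q\,g(p/q)\,dx$$
with $g$ continuous on $(0,\infty)$. Invariance cannot force convexity, since differences of invariant measures are invariant.

We make no assumption on the convergence of (1). Write $F\sim F'$ if the pairs agree outside a compact set. The *increment*
$$\Delta_M(F,F')=\int\big(G[F']-G[F]\big)\,dx$$
is then finite. We call $M$ *invariant* if $\Delta_M(F,h^*F)=0$ for every probability pair $F$ and every compactly supported diffeomorphism $h$. By a change of variables, $D_g$ is invariant [2].

Two measures are *equivalent* if they have the same increments on probability pairs. Where both converge, their difference then depends only on the tails. In particular, if both vanish for $p=q$, they coincide whenever $p=q$ outside a compact set.

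We often write $\Delta$ for $\Delta_M$. Four properties follow from the definition:

- $\Delta(F,F')+\Delta(F',F'')=\Delta(F,F'')$.
- $\Delta(F,F')$ depends only on the pairs near the support of $F'-F$.
- Increments of changes with disjoint supports add.
- $\Delta$ is continuous under $C^r$ convergence on compact sets, if the changes stay in a fixed compact set.

A *path* is a smooth family $F_\tau$ that is independent of $\tau$ outside a compact set $K$. It is *regular* if no $\ell_\tau$ has a critical point in $K$. It is a *Morse path* if all critical points in $K$ are nondegenerate. A pair is *Morse* if all critical points of $\ell$ are nondegenerate. By Sard's theorem, adding a suitable small linear function to $\ell$ and $\ell'$ makes both Morse. Hence increments between Morse pairs determine all increments.

Let $\mathcal H$ be the group of time-one maps of compactly supported, time-dependent smooth vector fields. All charts preserve orientation. Fix a smooth, radial, nonincreasing cutoff $\chi$ that is supported in the unit ball and equals 1 near $0$. Put $\chi_R(x)=\chi(x/R)$. We use three facts from differential topology.

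**(T1) Disc theorem** [15, Ch. 8]. Every orientation-preserving embedding of a closed $n$-ball into $\mathbb R^n$ is the restriction of an element of $\mathcal H$.

**(T2) Morse lemma with parameters.** Near a nondegenerate critical point of index $i$, a smooth family of functions has the form $s(\tau)+Q_i$ in charts that depend smoothly on $\tau$. Here $Q_i=-x_1^2-\dots-x_i^2+x_{i+1}^2+\dots+x_n^2$.

**(T3) Generic paths** (relative transversality and the birth normal form; see [16]). Two Morse functions that agree outside a compact set can be joined by a smooth family, constant outside a compact set, that is Morse except at finitely many times. At each exceptional time $\tau_0$ there is one degenerate critical point. Near it, in charts that depend smoothly on $\tau$, the family is
$$s(\tau)+x_1^3-\lambda(\tau)x_1+Q'_i(x_2,\dots,x_n). \tag{2}$$
Here $\lambda(\tau_0)=0\ne\lambda'(\tau_0)$, and $Q_i'$ is the standard form of index $i$ in $n-1$ variables.

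We first remove the normalization of the densities.

**Lemma 1.** *If $M$ is invariant, then $\Delta(F,h^*F)=0$ for all pairs $F$ and all $h\in\mathcal H$.*

**Proof.** Suppose that a diffeomorphism is supported in a closed ball on which $p$ and $q$ both have mass less than 1. Near this ball $F$ agrees with a probability pair, so the increment is zero.

In general, let $h_\tau$ be a flow ending at $h$. The densities of all $h_\tau^*F$ are bounded by a constant $C$ on a neighborhood of its support. Cover the support by finitely many balls in this neighborhood, each of volume less than $1/(2C)$. Take a subordinate partition of unity $\phi_j$.

Subdividing time writes $h$ as a product of maps $\mathrm{id}+v$ with $v$ as small in $C^1$ as we wish. We may thus assume that all maps $k_j=\mathrm{id}+\sum_{i\le j}\phi_iv$ are diffeomorphisms with Jacobian at most 2. The map $k_{j-1}^{-1}\circ k_j$ is supported in the $j$th ball. So $h^*F$ is reached from $F$ by finitely many steps of the first kind. ∎

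It follows that $\Delta(h^*F,h^*F')=\Delta(F,F')$ for $h\in\mathcal H$. By (T1), an increment supported in a coordinate ball can be computed in that chart.

**Lemma 2.** *If $M$ is invariant and of class $C^m$, there is $g\in C^m(0,\infty)$ such that $M-D_g$ has zero increment along every regular path.*

**Proof.** Write $x=(x_1,y)$. For $w\in C_c^\infty(\mathbb R^n)$ with $w>-1$, put
$$A(w)=\Delta\big((x_1,1),(x_1,1+w)\big),\qquad \bar w(s)=\int w(s,y)\,dy .$$
If $\bar w=\bar w'$, then $w'-w=\operatorname{div}V$ for a smooth compactly supported $V$ with $V_1=0$. As in Moser's method [17], the flow of $-V/(1+w+\tau(w'-w))$ preserves $x_1$ and pulls the density $1+w'$ back to $1+w$. By Lemma 1, $A(w)$ depends only on $\bar w$.

Every $a\in C_c^\infty(\mathbb R)$ is some $\bar w$: take $w=a(x_1)b(y)$, with $b$ uniformly small and $\int b=1$. Choosing the factors $b$ with disjoint supports shows that $A$ is additive in $a$. It is also sequentially continuous in $a$. Hence $A(w)=\langle\gamma,\bar w\rangle$ for a distribution $\gamma$ on $\mathbb R$.

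Near a regular point, any $\ell$ is the first coordinate of a chart. A partition of unity therefore gives
$$\Delta\big((\ell,q),(\ell,q')\big)=\big\langle\gamma,\ \ell_*((q'-q)\,dx)\big\rangle \tag{3}$$
whenever $q'-q$ has compact support in $\{\nabla\ell\ne0\}$.

Take $\ell=s+\varepsilon x_1$, $q=1$ and $q'=1+w$, where $w\ge0$ and $\int w=1$. As a function of $s$, the right side of (3) is a mollification of $\gamma$. As $\varepsilon\to0$, the left side converges locally uniformly to $\Delta((s,1),(s,1+w))$, which is $C^m$ in $s$. So $\gamma$ is a $C^m$ function. Put $g(t)=\gamma(\log t)$. For $M-D_g$, all increments in (3) vanish.

Now let $F_\tau$, $0\le\tau\le1$, be a regular path. The field $-\dot\ell_\tau\nabla\ell_\tau/|\nabla\ell_\tau|^2$ is smooth and supported in $K$. Its time-one map satisfies $h^*F_1=(\ell_0,q')$, with $q'=q_0$ outside $K$. Lemma 1 and (3) finish the proof. ∎

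A *germ invariant* is a number $H(F,c)$ that is assigned to each germ of a pair at a nondegenerate critical point $c$ of $\ell$ and is unchanged by orientation-preserving changes of coordinates. Its *critical sum* is
$$S_H(F)=\sum_{\nabla\ell(c)=0}H(F,c).$$
For Morse pairs $F\sim F'$, all but finitely many terms cancel, so $\Delta_{S_H}(F,F')$ is well defined.

**Theorem 1.** *Let $n\ge2$, and let $M$ be an invariant integration measure of any finite order and of class $C^m$, $m\ge0$. There are $g\in C^m(0,\infty)$ and a germ invariant $H$ such that*
$$\Delta_M(F,F')=\Delta_{D_g}(F,F')+\Delta_{S_H}(F,F') \tag{4}$$
*for all Morse pairs $F\sim F'$.*

**Proof.** Replace $M$ by $M-D_g$, with $g$ from Lemma 2.

*Step 1: localization.* Consider a path for which the critical points of $\ell_{\tau_0}$ in $K$ are isolated. For each such point $c$, choose a smooth family of charts $\varphi_{c,\tau}$ with $\varphi_{c,\tau_0}(0)=c$. Put $E_{c,\tau}=\varphi_{c,\tau}^*F_\tau$, and let $\zeta$ be a cutoff at $0$ with small support. We claim that, for $\tau$ near $\tau_0$,
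$$\Delta(F_{\tau_0},F_\tau)=\sum_c\delta_c(\tau),\qquad 
\delta_c(\tau)=\Delta\big(E_{c,\tau_0},\,E_{c,\tau_0}+\zeta(E_{c,\tau}-E_{c,\tau_0})\big). \tag{5}$$

Cut off the vector fields that generate $\varphi_{c,\tau}\circ\varphi_{c,\tau_0}^{-1}$, and pull $F_\tau$ back by the resulting flow. By Lemma 1, this reduces the claim to constant charts. Let $\zeta_c$ be the cutoff $\zeta$ placed at $c$. The segment from $F_\tau$ to
$$F_{\tau_0}+\sum_c\zeta_c(F_\tau-F_{\tau_0})$$
varies only on a fixed compact set where $\nabla\ell_{\tau_0}\ne0$. It is therefore regular for $\tau$ near $\tau_0$. Additivity over disjoint supports gives (5).

In particular, $\delta_c$ near $\tau_0$ can be computed from any model path with the same germ as $E_{c,\tau}$ at $(0,\tau_0)$.

*Step 2: definition of $H$.* For $s\in\mathbb R$ and a positive smooth germ $w$ at $0$, put
$$H_i(s,w)=\Delta\big((Q_i,1),\,(Q_i+s\chi_R,\tilde w)\big).$$
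Here $\tilde w$ is a positive extension of $w$ that equals 1 outside a compact set. We take $R$ large, so that $0$ is the only critical point. The value is unchanged if we increase $R$, change $\tilde w$, or replace $\chi$ by any other cutoff at $0$, since each of these changes is made by a regular path.

At a nondegenerate point, (T2) gives charts with $E_{c,\tau}=(s_\tau+Q_i,w_\tau)$. The model path $(Q_i+s_\tau\chi_R,\tilde w_\tau)$ shows that
$$\delta_c(\tau)=H_i(s_\tau,w_\tau)-H_i(s_{\tau_0},w_{\tau_0}). \tag{6}$$

We check that $H_i(s,w)$ is the same in all Morse charts of a given germ. Apply (5) and (6) to a constant path, with $K=\{c\}$. This shows that the value is constant along any smooth family of Morse charts. Two Morse charts differ by a germ $\psi$ that preserves $Q_i$. The family $\psi(\tau x)/\tau$ joins $\psi$ to its linear part $B$ through such germs. Finally, $B^*(Q_i,1)=(Q_i,1)$. Computing $H_i(s,w)$ in the chart $B$ therefore gives $H_i(s,w\circ B)$.

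Thus $H(F,c)=H_i(s,w)$ defines a germ invariant. By (5) and (6),
$$\Delta=\Delta_{S_H}\quad\text{along every Morse path.} \tag{7}$$

*Step 3: births.* At a point of type (2), use $\lambda$ as the parameter, and let $w_\lambda$ be the density in the chart. A model path is
$$\tilde F_\lambda=\big(x_1^3-\lambda x_1\zeta+Q_i'+s(\lambda)\chi_R,\ \ 1+\zeta(w_\lambda-1)\big),$$
with $R$ large and $|\lambda|$ small. It has no critical point for $\lambda<0$ and one for $\lambda=0$. For $\lambda>0$ it has two, $c_+$ and $c_-$, of indices $i$ and $i+1$. By (7) and continuity,
$$\delta_c=0\quad(\lambda\le0),\qquad 
\delta_c=H(\tilde F_\lambda,c_+)+H(\tilde F_\lambda,c_-)+a\quad(\lambda>0), \tag{8}$$
where $a$ does not depend on $\lambda$.

Interpolate linearly between two choices of the data $(s(\lambda),w_\lambda)$. At $\lambda=\pm\varepsilon$ the interpolations are Morse paths. Applying (7) to them shows that both choices give the same $a$. So $a=a_i$ depends only on $i$.

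Choose constants with $b_i+b_{i+1}=a_i$ for $0\le i<n$, and add $b_i$ to $H$ on germs of index $i$. Then (7) still holds, and $a=0$ in (8). By (5), the identity $\Delta=\Delta_{S_H}$ now holds across births and deaths. Join $\ell$ to $\ell'$ by (T3), and join $q$ to $q'$ linearly. This proves (4). ∎

The order and smoothness of the integrand limit what $H$ can depend on. Define the *Euler sum* of a function $\Phi$ by
$$E_\Phi(F)=\sum_{\nabla\ell(c)=0}(-1)^{\operatorname{ind}c}\,\Phi(\ell(c)),$$
and put
$$r_*(n,m)=\begin{cases}n,&m=0,\\ n+m+2,&m\ge1.\end{cases}$$

**Theorem 2.** *Let $n\ge2$, and let $M$ be invariant, of order $r$ and class $C^m$, with $m$ finite. Put $k=r-n-m-1$. The functions $g$ and $H$ constructed in Theorem 1 have the following properties.*

*(a) If $k\ge2$, then $H$ is a continuous function of $j^k\ell(c)$ and $j^{k-2}q(c)$.*

*(b) If $m=0$ and $r\in\{n+1,n+2\}$, then $S_H=E_\Phi$, where $\Phi$ is locally Hölder with exponent $n/r$.*

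*(c) If $r\le r_*(n,m)$, then $\Delta_M=\Delta_{D_g}$ for all pairs $F\sim F'$, Morse or not.*

**Proof.** Again replace $M$ by $M-D_g$, which is still of class $C^m$. Move $c$ to $0$. The coordinates
$$\Big(\int_0^{x_1}q(t,x_2,\dots,x_n)\,dt,\ x_2,\dots,x_n\Big) \tag{9}$$
make $q=1$. It is thus enough to study germs $(\ell,1)$ at $0$. We write $H(\ell)$ and drop $q$ from the notation. By (7), applied to small cut-off polynomial perturbations, $H$ is continuous on each space of polynomial Morse germs of bounded degree.

*Claim.* Suppose that $r\le n+m+\mu$. Suppose also that either $\mu=0$ and $u=1$, or $\mu\ge2$ and $u$ is smooth with $u=O(|x|^\mu)$. Then
$$\frac{d}{d\tau}\Big|_{\tau=0}H(\ell+\tau u)=0. \tag{10}$$

We may regard $G$ as having order exactly $r=n+m+\mu\ge2$. Put
$$v=\pm\kappa\,\varepsilon^{n+m}u\,\chi_\varepsilon .$$
The derivatives of $v$ of order $j\le r$ are $O(\kappa\varepsilon^{r-j})$. Fix $\kappa>0$ so small that $D^2v$ is small compared with the least singular value of $D^2\ell(0)$. If we add to $\ell$ a translate of $\tau v$, $0\le\tau\le1$, the gradient then stays injective, with invertible derivative, on a fixed ball around $0$.

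For small real $a$, let
$$N(a)=\Delta\big(\ell,\ \ell+v(\cdot-ae_1)\big).$$
Since $\nabla v(0)=0$, formula (7) gives
$$N(0)=H(\ell\pm\kappa\varepsilon^{n+m}u)-H(\ell).$$
For $a=2\varepsilon,4\varepsilon,\dots,2(m+1)\varepsilon$, the perturbation vanishes near $0$ and creates no critical point. So $N(a)=0$ at these points.

On the other hand,
$$N(a)=\varepsilon^n\int_{|y|\le1}\Big[G\big(x,j^r\ell(x)+(j^rv)(\varepsilon y)\big)-G\big(x,j^r\ell(x)\big)\Big]_{x=ae_1+\varepsilon y}\,dy .$$
The jet $(j^rv)(\varepsilon y)$ is bounded and does not depend on $a$. Hence the functions $\varepsilon^{-n}N^{(m)}(a)$ are equicontinuous in $a$ as $\varepsilon\to0$.

The finite difference of $N$ of order $m+1$ and step $2\varepsilon$ equals $\pm N(0)$. Its size is at most $(2\varepsilon)^m$ times the oscillation of $N^{(m)}$ on $[0,2(m+1)\varepsilon]$. Thus $N(0)=o(\varepsilon^{n+m})$, which proves (10).

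*(a)* Take $\mu=k+1\ge3$. Apply (10) along the segment between two germs with the same $k$-jet. This shows that $H(\ell)$ depends only on $j^k\ell(0)$. For general $q$, the $(k-1)$-jet of the chart (9) is determined by $j^{k-2}q(0)$. Since $\nabla\ell(0)=0$, this and $j^k\ell(0)$ determine the $k$-jet of $\ell$ in the new chart, and they do so continuously.

*(b) and (c).* In both cases $r\le n+m+2$, so we may take $\mu=2$. The symmetric invertible matrices of index $i$ form a connected open set. By (10), $H=\Phi_i(\ell(c))$ on germs of index $i$, with $\Phi_i$ continuous. Letting $\lambda\downarrow0$ in (8), where now $a=0$, gives $\Phi_i+\Phi_{i+1}=0$. So $S_H=E_\Phi$ with $\Phi=\Phi_0$.

For $\lambda,\delta,R>0$, the functions $s+\lambda|x|^2$ and $s+\lambda|x|^2-\delta\chi_R$ each have a single critical point, a minimum at $0$. Apply (4) and let $\lambda\to0$:
$$\Phi(s-\delta)-\Phi(s)=\Delta(s,\ s-\delta\chi_R). \tag{11}$$
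For $R=\varepsilon$ and $\delta=\varepsilon^r$, the right side is $O(\varepsilon^n)$, locally uniformly in $s$. This proves (b).

For (c), we show that $\Phi$ is constant. If $m=0$ and $r\le n$, this is (10) with $\mu=0$. If $m\ge1$, then
$$\Lambda_s(u)=\frac{d}{d\delta}\Big|_{\delta=0}\Delta(s,s+\delta u)$$
is a translation-invariant distribution. It is therefore a multiple of $\int u$. By (11), $\Lambda_s(\chi_R)$ does not depend on $R$, so $\Lambda_s=0$. The continuous function $\Phi$ thus has left derivative zero everywhere, and it is constant.

Births and deaths preserve the signed number of critical points. By (T3), $E_\Phi$ has zero increments when $\Phi$ is constant. This proves (c) for Morse pairs, and continuity extends it to all pairs. ∎

A $C^\infty$ integrand satisfies the hypothesis of (c) for large $m$, whatever its order. For a continuous integrand $G(p,q)$, part (c) says that $G-q\,g(p/q)$ has zero increments and is therefore constant. The constant vanishes if $M(q,q)$ converges. This recovers the characterization in [2] for continuous integrands and $n\ge2$.

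## 3. Calculation of critical sums as integrals

A critical sum is concentrated at isolated points, so it is not clear that a continuous integrand can produce one. We give two constructions. Let $\omega_n$ be the volume of the unit ball.

**Theorem 3.** *Let $k\ge2$ and $m\ge0$. Let the germ invariant $H$ be a smooth function of $j^k\ell(c)$ and $j^{k-2}q(c)$ that vanishes in a neighborhood of the jets with singular Hessian. Then there is an invariant integration measure of order $n+m+k+1$ and class $C^m$ whose increments on Morse pairs are those of $S_H$.*

**Proof.** Put $N=n+m+1$. Taylor's formula along rays, averaged over directions, gives Sobolev's representation
$$A(0)=\sum_{|\alpha|=N}\int K_\alpha(y)\,\partial^\alpha A(y)\,dy,\qquad 
K_\alpha(y)=\frac{(-1)^NN}{n\omega_n\,\alpha!}\,\frac{y^\alpha}{|y|^n}, \tag{12}$$
for $A\in C_c^\infty(\mathbb R^n)$. Each $K_\alpha$ is homogeneous of degree $m+1$ and smooth away from $0$, so it is $C^m$.

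Where $D^2\ell$ is invertible, $y=\nabla\ell(x)$ is a local coordinate. Its coordinate derivatives are $\tilde\partial_i=\sum_j\big((D^2\ell)^{-1}\big)_{ij}\partial_j$. Let $A(x)$ be the value of $H$ on the jets at $x$, with the gradient of $\ell$ replaced by zero. Then $A$ is smooth and supported in $\{\det D^2\ell\ne0\}$. Define
$$G=|\det D^2\ell|\sum_{|\alpha|=N}K_\alpha(\nabla\ell)\,\tilde\partial^\alpha A, \tag{13}$$
and put $G=0$ where $D^2\ell$ is singular. This is a $C^m$ function of the jets of order $N+k$.

Given $F\sim F'$, replace $A$ in (13) by $\zeta A$, where $\zeta\in C_c^\infty$ equals 1 near the support of $F'-F$. The increment does not change. For each pair, a partition of unity, the substitution $y=\nabla\ell$ and (12) show that the integral equals $\sum_c\zeta(c)A(c)$. Subtraction gives $\Delta_{S_H}$. Invariance follows for Morse pairs, and then for all pairs by continuity. ∎

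Euler sums do not vanish near degenerate jets, so they need a different construction. For smooth functions $P$ on $\mathbb R^n$ and $\Psi$ on $\mathbb R$, and for $\sigma>0$, define
$$z=\frac{\nabla P}{\sqrt{|\nabla P|^2+\sigma^2}},\qquad 
L(P,\sigma,\Psi)\,dy=-\frac1{\omega_n}\,z_1\,d(\Psi\circ P)\wedge dz_2\wedge\dots\wedge dz_n .$$
Then $L$ is a smooth function of $j^2P$. It differs from $\omega_n^{-1}\Psi(P)\det Dz$ by the divergence of a function of $j^2P$.

We need an estimate that is uniform in $\sigma$. Its use of Bézout's theorem is a standard device of tame geometry [18].

**Lemma 3.** *Let $(P,\sigma,\Psi)$ depend smoothly on a parameter, with $P$ a polynomial of degree at most $d$. Denote the parameter derivative by a dot. Let $\zeta$ be a fixed smooth function supported in the ball $B_\rho$, with $|\zeta|+\rho|\nabla\zeta|\le C_0\rho^{-n}$. Then*
$$\Big|\int\zeta\dot L\,dy\Big|\le C\rho^{-n}\Big(\|\dot\Psi(P)\|+\|\Psi'(P)\|\big(\|\dot P\|+\rho\|\nabla\dot P\|+\rho|\dot\sigma|\big)\Big).$$
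*The norms are suprema on $B_\rho$, and $C$ depends only on $n,d,C_0$.*

**Proof.** First we show that every $j\times j$ minor of $Dz$ satisfies
$$\int_{B_\rho}\Big|\det\frac{\partial z_I}{\partial y_J}\Big|\,dy\le C\rho^{n-j}. \tag{14}$$
This is clear for $j=0$. Otherwise, fix the variables outside $J$. The nondegenerate solutions of $z_I=a$ give nondegenerate solutions of the polynomial system
$$\partial_iP=a_iw\quad(i\in I),\qquad w^2=|\nabla P|^2+\sigma^2,$$
with $w>0$. By Bézout's theorem their number is bounded in terms of $n$ and $d$. Since $|z|\le1$, the area formula bounds the integral over $y_J$ by a constant. Integration over the other variables gives (14).

Put $U=\Psi\circ P$. Then
$$\dot U=\dot\Psi(P)+\Psi'(P)\dot P,\qquad 
|\dot z|\,|\nabla U|\le|\Psi'(P)|\big(|\nabla\dot P|+|\dot\sigma|\big).$$
After integration by parts, and up to constant factors, $\int\zeta\dot L$ is a sum of the terms
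$$\int\dot U\,d(\zeta z_1)\wedge\bigwedge_{i\ge2}dz_i,\qquad 
\int\zeta\dot z_1\,dU\wedge\bigwedge_{i\ge2}dz_i,\qquad 
\int\dot z_j\,d(\zeta z_1)\wedge dU\wedge\bigwedge_{i\ne1,j}dz_i\quad(j\ge2).$$
By (14), the first is at most $C\rho^{-n}\|\dot U\|$ in size. Each of the others is at most $C\rho^{1-n}\big\||\dot z|\,|\nabla U|\big\|$. ∎

**Theorem 4.** *Let $r\ge n+1$, and let $\Phi$ be locally Hölder with an exponent $\beta\in(n/r,1]$. Then there is an invariant integration measure with a continuous integrand $G(j^r\ell)$ whose increments on Morse pairs are those of $E_\Phi$.*

**Proof.** We average $L$ over a Taylor polynomial and telescope over the scale of averaging.

*Step 1: construction.* For $0<\rho\le1$, put $\sigma_\rho=\rho^{r-1}$. Let $\Phi_\rho$ be the mollification of $\Phi$ at scale $\rho^r$, with a compactly supported kernel. On bounded intervals,
$$|\Phi_\rho'|\le C\rho^{r(\beta-1)},\qquad|\partial_\rho\Phi_\rho|\le C\rho^{r\beta-1}. \tag{15}$$
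Write $L_\rho(P)=L(P,\sigma_\rho,\Phi_\rho)$.

Take a smooth $\eta$ supported in the unit ball, with $\int\eta=1$. Put $\eta_\rho(y)=\rho^{-n}\eta(y/\rho)$ and $\eta^i_\rho=(y_i/\rho)\eta_\rho$. Then
$$\partial_\rho\eta_\rho=-\sum_i\partial_{y_i}\eta_\rho^i .$$
Let $T_x(y)=\sum_{|\alpha|<r}\partial^\alpha\ell(x)\,y^\alpha/\alpha!$. It satisfies
$$\partial_{x_i}T_x=\partial_{y_i}T_x+R_i,\qquad R_i=\sum_{|\alpha|=r-1}\partial_i\partial^\alpha\ell(x)\,\frac{y^\alpha}{\alpha!}.$$

Define $W_\rho(x)=\int\eta_\rho\,L_\rho(T_x)\,dy$. Differentiation in $\rho$ and integration by parts in $y$ give
$$\partial_\rho W_\rho=\sum_i\partial_{x_i}\int\eta_\rho^i\,L_\rho(T_x)\,dy+e_\rho, \tag{16}$$
where
$$e_\rho=\int\eta_\rho\,(\partial_\rho L_\rho)(T_x)\,dy-\sum_i\int\eta_\rho^i\,\frac{d}{d\tau}\Big|_{\tau=0}L_\rho(T_x+\tau R_i)\,dy .$$
The term $e_\rho$ is a continuous function of $\rho$ and $j^r\ell(x)$. On bounded sets of jets,
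$$\|R_i\|+\rho\|\nabla R_i\|+\rho|\partial_\rho\sigma_\rho|\le C\rho^{r-1}.$$
Lemma 3 and (15) then give $|e_\rho|\le C\rho^{r\beta-n-1}$. This is integrable at $0$, because $r\beta>n$. Hence
$$G=W_1-\int_0^1e_\rho\,d\rho \tag{17}$$
is a continuous function of $j^r\ell(x)$. The divergence in (16) has zero increments. So the increment of $G$ is the limit of the increments of $W_\rho$ as $\rho\to0$.

*Step 2: removal of the Taylor polynomial.* We claim that, locally uniformly in $x$,
$$W_\rho(x)-\int\eta_\rho(y)\,L_\rho(\ell)(x+y)\,dy\longrightarrow0. \tag{18}$$
Let $T_x^d$ be the Taylor polynomial of a large degree $d$. Apply Lemma 3 along the segment from $T_x$ to $T_x^d$. It shows that replacing $T_x$ by $T_x^d$ changes $W_\rho$ by $O(\rho^{r\beta-n})$.

On bounded sets of 2-jets, $L_\rho$ has Lipschitz constant $O(\rho^{-b})$, where $b$ depends only on $n$ and $r$. Also $T_x^d-\ell(x+\cdot)=O(\rho^{d-1})$ in $C^2(B_\rho)$. Choosing $d>b+1$ proves (18).

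*Step 3: the limit.* Let $F\sim F'$ be Morse. By (18) and Fubini's theorem, the increment of $G$ is the limit of the increments of $L_\rho(\ell)$. These equal the increments of
$$\frac1{\omega_n}\Phi_\rho(\ell)\det Dz=\Phi_\rho(\ell)\,\frac{\sigma_\rho^2}{\omega_n\big(|\nabla\ell|^2+\sigma_\rho^2\big)^{(n+2)/2}}\,\det D^2\ell .$$
The middle factor is an approximate identity in the variable $\nabla\ell$. Substitute $y=\nabla\ell$ near each critical point $c$. The contribution of $c$ tends to $(-1)^{\operatorname{ind}c}\Phi(\ell(c))$, and that of any compact set of regular points tends to zero. The limit is therefore $\Delta_{E_\Phi}(F,F')$. Invariance follows as in Theorem 3. ∎

## 4. Examples and the sharp order

We can now combine the two directions.

**Theorem 5.** *Let $n\ge2$, $r\ge0$ and $m\ge0$ be integers. Every invariant integration measure of order $r$ and class $C^m$ on $\mathbb R^n$ is equivalent to an f-divergence if and only if $r\le r_*(n,m)$.*

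**Proof.** Sufficiency is Theorem 2(c). For necessity we use two examples.

1) The signed sum of critical values,
$$\sum_{\nabla\ell(c)=0}(-1)^{\operatorname{ind}c}\,\log\frac{p(c)}{q(c)}. \tag{19}$$
By Theorem 4, it has a continuous integrand of order $n+1$.

2) The Hessian sum,
$$\sum_{\nabla\ell(c)=0}\theta\Big(\frac{\det D^2\ell(c)}{q(c)^2}\Big), \tag{20}$$
where $0\le\theta\in C_c^\infty(0,\infty)$, $\theta(2^n)=1$ and $\theta(2^{n-2})=0$. At a critical point, a change of coordinates multiplies both $\det D^2\ell$ and $q^2$ by the squared Jacobian. So the summand is a germ invariant. By Theorem 3 with $k=2$, the sum has a $C^m$ integrand of order $n+m+3$.

Take a Morse probability pair with $\ell=|x|^2$ and $q=1$ near $0$. In the first example, replace $\ell$ by $\ell-\chi_\varepsilon$. In the second, multiply $p$ and $q$ by $1+\chi_\varepsilon$. Each change lowers the corresponding sum by 1.

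Restore the two masses by adding to $p$ and $q$ multiples of size $O(\varepsilon^n)$ of a fixed bump supported away from the critical points. For small $\varepsilon$ this creates no critical point, so the increment is still $-1$. The increment of any $D_g$ tends to $0$ with $\varepsilon$. Hence neither example is equivalent to an f-divergence. ∎

These examples are not an effect of working with increments. Both integrands vanish wherever $\ell$ is locally constant. So (1) converges absolutely on all probability pairs with $p=q$ outside a compact set, and there it equals $\Delta((0,q),(\ell,q))$. The increments of (19) and (20) are unchanged when any diffeomorphism is applied to both Morse pairs. By continuity the same holds for all increments of the two integration measures. On this class of pairs, the integrals are therefore invariant under every diffeomorphism of $\mathbb R^n$.

The second integral equals (20) on this class, by the proof of Theorem 3, and so it is nonnegative. Adding $\int(\sqrt p-\sqrt q)^2dx$ gives an invariant integration measure that is nonnegative on this class, vanishes there only for $p=q$, and is not an f-divergence.

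The assumption $n\ge2$ is needed. On the line, $\int(\ell')^2/q\,dx$ is invariant, and its integrand is smooth and of first order.

## 5. Conclusions

For smooth positive densities on $\mathbb R^n$, $n\ge2$, and up to tail terms, an invariant integration measure can differ from an f-divergence only through the critical points of the likelihood ratio. The characterization of Qiao and Minematsu holds exactly up to order $n$ for continuous integrands, and exactly up to order $n+m+2$ for $C^m$ integrands with $m\ge1$. Within these ranges, adding derivatives to the integrand cannot enrich an invariant structural representation, except through the tails.

Two finer questions remain open. For $r=n+1$ and $r=n+2$, the critical Hölder exponent of $\Phi$ is $n/r$, but we have not determined which functions at this endpoint occur. For higher orders, we have not determined exactly which germ invariants $H$ occur, in particular how they may behave near degenerate jets.
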